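# Minimax-Optimal Byzantine-Robust Distributed Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning in a $d$-dimensional linear MDP of horizon $H$. Each of $m$ agents plays $K$ episodes and communicates with a server. An adversary may take over $f\le\alpha m$ agents as learning proceeds, for any fixed $\alpha<1/2$. We prove that, for large $K$, the minimax total regret of the good agents is

$$\tilde\Theta\Big(d\sqrt{H^3mK}+f\sqrt{dH^3K}\Big).$$

A polynomial-time algorithm attains this rate. It shares no trajectories, and its communication is polylogarithmic in $K$. If the bad agents must be chosen in advance, the rate remains optimal up to a factor $\sqrt H$ in the second term. The algorithm also handles agents that collect data at unequal rates. Its main tool is a robust aggregator that checks the spread of the agents' gradients against variances that the agents themselves report. We also determine the minimax error of robust mean estimation for every list of batch sizes, up to a logarithmic factor.

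## 1 Introduction

Parallel exploration speeds up reinforcement learning (RL), but it exposes the learner to agents that send false data. Chen, Zhang, Zhang, Wang and Zhu (2022) showed that collaboration survives such Byzantine agents in tabular MDPs. With $S$ states and $A$ actions, their regret is $\tilde O(H^2S\sqrt{AmK}+fH^2S\sqrt{AK})$. They left two problems open: the information-theoretic limit of mean estimation from uneven batches, and the extension to function approximation.

Function approximation raises a new difficulty. A tabular learner can protect each state-action pair with a scalar estimator. A linear learner must protect a whole regression, and doing so coordinate by coordinate multiplies the adversary's effect by $\sqrt d$. Standard efficient high-dimensional estimators avoid this factor, but their error is proportional to $\sqrt{f/m}$ rather than $f/m$ unless the noise covariance is known. In RL that covariance is unknown, and the adversary influences it through the exploration policy. This leads to our question:

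> *What do Byzantine agents cost in RL with linear function approximation, and can an efficient algorithm with little communication pay only that cost?*

Our contributions are the following.

1. **An optimal algorithm.** Byzan-LSVI has total regret $\tilde O(d\sqrt{H^3mK}+f\sqrt{dH^3K})$, plus a term polylogarithmic in $K$ (Theorem 5.2). The first term is the optimal regret of a single learner given all $mK$ episodes with no adversary. Thus up to $\sqrt{dm}$ Byzantine agents cost nothing in the rate.
2. **Matching lower bounds.** No protocol improves either term, even with unlimited computation and communication (Theorem 6.1). The factor $\sqrt d$ in the Byzantine term is necessary even when the bad agents are fixed in advance.
3. **Estimators for uneven batches.** Variance-Check is the vector aggregator behind the regret bound, and it allows arbitrary batch sizes (Theorem 3.5). For the scalar problem of Chen et al., we find the minimax error for all batch sizes and all $f<m/2$ (Theorem 3.2).

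## 2 Related Work

**RL in linear MDPs.** The model is due to Jin et al. (2020). He et al. (2023) and Agarwal et al. (2023) attain the single-agent rate $d\sqrt{H^3K}$, which matches the lower bound of Zhou et al. (2021). From He et al. we take variance weighting, monotone and rarely updated value estimates, and the splitting of the regression noise around $V^*$. Our uncertainty weights are in the style of Zhou and Gu (2022).

**Distributed RL.** Dubey and Pentland (2021) and Min et al. (2023) study cooperative linear MDPs with honest agents. Liang et al. (2026) obtain regret $\tilde O(\sqrt{d^3H^4mK})$ without sharing trajectories. Our leading term is smaller than theirs by $\sqrt{dH}$.

**Robust statistics.** Iterating a spectral reweighting program is an idea of Cheng et al. (2019) and Dalalyan and Minasyan (2022). Robust aggregation inside gradient descent appears in Yin et al. (2018) and Prasad et al. (2020). Our lower bounds use a sequential version of the mixture argument of Chen, Gao and Ren (2018).

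**Robust learning from batches.** Qiao and Valiant (2018) introduced the problem for equal batch sizes. Jain and Orlitsky (2020) compare the variance across batches with the variance that a multinomial model predicts. No such prediction is available to us, so we use untrusted variance reports. Ng et al. (2026) give minimax rates for private Gaussian mean estimation from contaminated batches of unequal sizes, in terms of dyadic groups of servers. Theorem 3.2 treats the worst-case budget model of Chen et al., with the same $f$ in both bounds.

**Byzantine-robust bandits and RL.** For linear bandits with finitely many arms, Mitra et al. (2022) obtain total regret $\tilde O((f+\sqrt m)\sqrt{dK})$ and show that a term $f\sqrt K$ is necessary. For generalized linear bandits they obtain $\tilde O((f+\sqrt{dm})\sqrt{dK})$. Their learner chooses the features it samples, and the noise is Gaussian with known variance. Neither holds in an MDP. Jadbabaie et al. (2022) treat linear bandits with a changing set of bad agents. Fan et al. (2021) prove convergence of policy gradient to stationary points. Maity and Mitra (2026) give nearly matching bounds for tabular Q-learning under fixed behavior policies. We know of no earlier regret bound for linear MDPs with Byzantine agents.

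## 3 Robust Mean Estimation from Uneven Untruthful Batches

Throughout, $n_1\ge\dots\ge n_m\ge1$ are known integers, $N=\sum_jn_j$, and $f\ge1$ is a known bound on the number of bad agents. The symbols $c,C,\lesssim$ and $O(\cdot)$ refer to absolute constants.

**Definition 3.1.** Source $j$ draws $n_j$ independent samples from a $1$-sub-Gaussian distribution with mean $\mu$. At most $f<m/2$ sources are bad and replace their samples arbitrarily. Let $x_j$ be the mean of the reported batch.

For $0\le\ell\le2f$, define $\epsilon_\ell>0$ by

$$\sum_{j>\ell}q_j^{(\ell)}=1,\qquad q^{(\ell)}_j=\min\Big\{\frac{\epsilon_\ell\sqrt{n_j}}{2f-\ell},\ \epsilon_\ell^2n_j\Big\},$$

where the first entry is $\infty$ if $\ell=2f$. Put $\epsilon^*=\max_\ell\epsilon_\ell$. The following estimator starts from the intervals used by the Weighted-Clique algorithm of Chen et al.

> **Algorithm 1: Clique-and-Clip**
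> 1. Let $w_j=\sqrt{2\log(4m/\delta)/n_j}$ and $I_j=[x_j-w_j,x_j+w_j]$.
> 2. Let $a$ and $b$ be the smallest and largest points that lie in at least $m-f$ intervals.
> 3. Let $\ell=|\{j:4w_j<b-a\}|$. Clip each $x_j$ to $[a-w_j,b+w_j]$.
> 4. Return $\sum_{j>\ell}q_j^{(\ell)}x_j$, or $0$ if a step is undefined.

**Theorem 3.2.** With probability at least $1-\delta$, Algorithm 1 has error at most $7\epsilon^*\sqrt{2\log(4m/\delta)}$. Conversely, for every estimator there are a unit-variance Gaussian and an attack by a fixed set of at most $f$ sources under which the error is at least $c\epsilon^*/\sqrt{\log(2m)}$ with probability at least $1/3$.

**Remark 3.3.** The improvement can be polynomial. Take $2f+1$ batches of size $f$ and $f^2$ batches of size one. Then $\epsilon^*\le2/f$, while the bound for Weighted-Clique is of order at least $f^{-1/2}$.

For RL we need a vector estimator. Assume $m\ge5f$. For $t\ge1$, let $\rho_t$ be the smallest $x>0$ with

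$$\sum_{j=1}^m\min\Big\{\frac1f,\ \frac{x\sqrt{n_j}}f,\ \frac{x^2n_j}t\Big\}=5. \tag{1}$$

Then $\sqrt{5t/N}\le\rho_t\le\sqrt t$, and $\rho_t$ is nondecreasing in $t$. If all $n_j=1$, then $\rho_t=\max\{5f/m,\sqrt{5t/m}\}$.

Write $\rho=\rho_d$, and let $5q_j$ be the $j$-th summand of (1) at $(x,t)=(\rho,d)$, so that $\sum_jq_j=1$. Put $u_j=q_j/\sqrt{n_j}$, $u=\max_ju_j$ and $U^2=\sum_ju_j^2$. Since $u_j\le q_j$ and $u_j^2\le q_j\rho^2/d$,

$$q_j\le\frac1{5f},\qquad fU^2\le fu\le\min\{\rho,1\},\qquad dU^2\le\rho^2,\qquad fdu^2\le\rho^2. \tag{2}$$

Each source reports a vector $g_j\in\mathbb R^d$ and a matrix $\Sigma_j$ that describes its noise per sample. Let $B$ be a large absolute constant.

> **Algorithm 2: Variance-Check**
> 1. Replace $\Sigma_j$ by $0$ unless $0\preceq\Sigma_j\preceq4B^2I$. Let $\widehat\Sigma=\sum_ju_j^2\Sigma_j$.
> 2. Minimize $\lambda_{\max}\big(\sum_jp_jq_j^2g_jg_j^\top-\widehat\Sigma\big)$, to accuracy $\rho^2/f$, over $p\in[0,1]^m$ with $\sum_j(1-p_j)\le f$.
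> 3. Return $\hat g=\sum_jp_jq_jg_j$.

Step 2 is a semidefinite program. The guarantee is deterministic, which lets us use it on adaptively collected data.

**Definition 3.4.** For $\gamma\ge\rho$, a family $(\xi_j,\Sigma_j^\circ)_{j\le m}$ is *$\gamma$-stable* if

- (S1) $\|\sum_jq_j\xi_j\|\le\gamma$ and $f\|\sum_jq_j^2\xi_j\|\le\gamma$;
- (S2) $f\|\sum_{j\in T}q_j^2\xi_j\xi_j^\top\|\le\gamma^2$ whenever $|T|\le f$;
- (S3) $f\|\sum_j(q_j^2\xi_j\xi_j^\top-u_j^2\Sigma_j^\circ)\|\le\gamma^2$;
- (S4) $0\preceq\Sigma_j^\circ\preceq B^2I$ for all $j$.

**Theorem 3.5.** Let $(\xi_j,\Sigma_j^\circ)$ be $\gamma$-stable, and let $e,e'\in\mathbb R^d$ satisfy $\|e'-e\|\le0.01\|e\|+\gamma$. Suppose that all but at most $f$ reports satisfy $\Sigma_j\succeq0$ and

$$g_j=e'+\xi_j+\zeta_j,\qquad\|\zeta_j\|\le\frac{0.01\|e\|}{\sqrt{n_j}},\qquad\sup_{\|v\|=1}\Big|\sqrt{v^\top\Sigma_jv}-\sqrt{v^\top\Sigma_j^\circ v}\Big|\le\|e\|.$$

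Then $\|\hat g-e\|\le0.9\|e\|+O(\gamma)$.

**Remark 3.6 (Why untrusted variances suffice).** False reports move $\widehat\Sigma$ by only $O(fu^2)$. An error of this size lets $f$ sources shift the output by $O(\sqrt{f\cdot fu^2})=O(\rho)$, which is the accuracy we seek.

## 4 Byzantine-Robust Learning in Parallel Linear MDPs

The MDP has a countable state space, a finite action set $\mathcal A$, horizon $H$, a fixed initial state $s_1$, and random rewards in $[0,1]$. A known feature map $\phi$ with $\|\phi(s,a)\|\le1$ satisfies

$$P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad\mathbb E[r_h\mid s,a]=\langle\phi(s,a),\psi_h\rangle .$$

The unknown parameters obey $\|\psi_h\|\le\sqrt d$ and $\|\sum_{s'}V(s')\mu_h(s')\|\le\sqrt d$ whenever $|V|\le1$.

We write $P_hV(s,a)=\mathbb E[V(s')\mid s,a]$ and $\mathbb B_hV=\mathbb E[r_h\mid\cdot]+P_hV$. The value of a policy is $V_h^\pi$. The optimal values satisfy $Q_h^*=\mathbb B_hV^*_{h+1}$ and $V_h^*=\max_aQ_h^*$. All value functions vanish at step $H+1$. Finally, $\|v\|_M^2=v^\top Mv$ and $[x]_+=\max\{x,0\}$.

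## 5 Byzantine-Robust Online RL

**Definition 5.1.** In each of $K$ rounds, agent $j$ plays $n_j$ episodes. Between rounds the agents may communicate with a trusted server. The adversary knows the MDP and everything that has happened, but not future randomness. It controls the messages of at most $f$ agents. A *static* adversary picks these agents at the start, and an *adaptive* adversary may pick them at any time. Agents that are never corrupted are *good*. With $\pi_{j,k,i}$ the policy of agent $j$ in its $i$-th episode of round $k$, define

$$\mathrm{Reg}_j=\sum_{k=1}^K\frac1{n_j}\sum_{i=1}^{n_j}\big(V_1^*(s_1)-V_1^{\pi_{j,k,i}}(s_1)\big).$$

The setting of Chen et al. is the static case with $n_j=1$.

Let $L=\log(dHKN/\delta)$. With $C$ large and then $c$ small, set

$$\lambda=\frac1{H^2N},\qquad J=\lceil1+dH\log_2(1+K/\lambda)\rceil,\qquad D=2Jd^2,$$
$$\beta=C\rho\sqrt L,\qquad\beta'=DH^2\beta,\qquad\kappa=\frac c{D^{3/2}H\sqrt L}.$$

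All agents use the same policy and the same weight functions $\sigma_h(s,a)\ge1$. An agent stores each transition as $(\phi,r,s',\sigma)$, where $\sigma$ is its weight when collected. Let $\sum^{j,h}$ denote the sum over agent $j$'s stored step-$h$ transitions, and put

$$G_{j,h}=\lambda I+\frac1{n_j}\sum\nolimits^{j,h}\frac{\phi\phi^\top}{\sigma^2}.$$

The server holds a matrix $A_h$. It fits a target $y(r,s')$ as follows.

> **Algorithm 3: Regress$(h,y)$**
>
> Start from $w=0$, repeat these steps $\lceil CL\rceil$ times, and return $w$.
> 1. The server broadcasts $w$. Agent $j$ returns
> $$g_j=\frac1{n_j}\sum\nolimits^{j,h}\frac{\phi\,(y-\langle\phi,w\rangle)}{\sigma^2}-\lambda w,\qquad\Sigma_j=\frac1{n_j}\sum\nolimits^{j,h}\frac{\phi\phi^\top(y-\langle\phi,w\rangle)^2}{\sigma^4}.$$
> 2. The server runs Variance-Check on $(A_h^{-1/2}g_j,\ A_h^{-1/2}\Sigma_jA_h^{-1/2})_j$ and sets $w\leftarrow w+A_h^{-1/2}\hat g$.

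> **Algorithm 4: Byzan-LSVI**
>
> Initialize $\overline Q_h=H-h+1$. In each round, agents act greedily with respect to $\overline Q$. After the round, agent $j$ requests synchronization if $G_{j,h}\not\preceq3A_h$ for some $h$ and it has no pending request.
>
> The server synchronizes before round 1, and whenever $f+1$ distinct agents have pending requests. It clears the requests and does the following for $h=H,\dots,1$.
> 1. Collect the $G_{j,h}$. Choose a reported $A_h\succ0$ such that at least $f+1$ reports lie between $A_h/1.003$ and $1.003A_h$. Put $\omega_h=\|\phi\|_{A_h^{-1}}$.
> 2. Compute $\overline w=\mathrm{Regress}(h,r+\overline V_{h+1})$ and
> $$\underline w=DH^2\,\mathrm{Regress}\Big(h,\frac{r+\underline V_{h+1}}{DH^2}\Big),\qquad\tilde w=DH^2\,\mathrm{Regress}\Big(h,\frac{\overline V_{h+1}^2}{DH^2}\Big).$$
> 3. Broadcast $A_h,\overline w,\underline w,\tilde w$. These define
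> $$\overline Q_h\leftarrow\min\{\overline Q_h,[\langle\phi,\overline w\rangle+\beta\omega_h]_+\},\qquad\underline Q_h\leftarrow\min\{H,[\langle\phi,\underline w\rangle-\beta'\omega_h]_+\},$$
> $$\bar\sigma_h^2=H+\big[\min\{H^2,\langle\phi,\tilde w\rangle+\beta'\omega_h\}-\underline Q_h^2\big]_++D^2H[\overline Q_h-\underline Q_h]_+,$$
> and $\sigma_h=\max\{\bar\sigma_h,\omega_h/\kappa\}$, $\overline V_h=\max_a\overline Q_h$, $\underline V_h=\max_a\underline Q_h$.
>
> If step 1 fails, the server keeps its previous functions.

**Theorem 5.2 (Regret bound).** Let $m\ge5f$. Against any adaptive adversary, with probability at least $1-\delta$, every good agent has

$$\mathrm{Reg}_j\le O\big(\rho_dL\sqrt{dH^3K}\big)+\tilde O(d^{11}H^8).$$

On the same event there are at most $J=O(dHL)$ policy updates, and each good agent exchanges $O(d^3H^2L^2)$ numbers. The running time is polynomial in $d,H,K,N,|\mathcal A|$ and $L$. In particular, if all $n_j=1$, then

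$$\sum_{j\text{ good}}\mathrm{Reg}_j\le\tilde O\big(d\sqrt{H^3mK}+f\sqrt{dH^3K}+md^{11}H^8\big). \tag{3}$$

With a different aggregator, (3) also holds for $m/5<f\le\alpha m$, for any fixed $\alpha<1/2$.

**Remark 5.3 (Comparison with the tabular bound).** At $d=SA$, the Byzantine term in (3) is smaller than that of Chen et al. by a factor $\sqrt{SH}$. The number of policy updates is smaller by a factor $m$, up to logarithms. The first term is optimal for linear MDPs, though not for the tabular subclass.

## 6 Lower Bounds for Byzantine-Robust Online RL

In this section $L=\log(dHKN)$.

**Theorem 6.1.** Let $d,H\ge4$, $K\ge d^2H$ and $m\ge5f$. For every protocol, each of the following holds for some linear MDP and some randomized adversary.

**(a)** If all $n_j=1$, a static adversary with budget $f$ forces
$$\mathbb E\sum_{j\text{ good}}\mathrm{Reg}_j\ge cL^{-3/2}\big(d\sqrt{H^3mK}+fH\sqrt{dK}\big).$$

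**(b)** If all $n_j=1$, an adaptive adversary with budget $f$ forces
$$\mathbb E\sum_{j\text{ good}}\mathrm{Reg}_j\ge cL^{-1}f\sqrt{dH^3K}.$$

**(c)** For arbitrary $n_j$, a static adversary with budget $6f$ forces
$$\mathbb E\big[\mathrm{Reg}_m\mathbf 1\{m\text{ good}\}\big]\ge cL^{-3/2}\rho_{dH}H\sqrt{dK}.$$

Combine (a) and (b), for the budget $\min\{f,\lfloor m/5\rfloor\}$, with (3) at $\delta=1/(HK)$. This gives the main result.

**Corollary 6.2 (Minimax regret).** Fix $\alpha<1/2$. Let all $n_j=1$, $d,H\ge4$, $m\ge5$, $1\le f\le\alpha m$ and $K\ge md^{20}H^{13}$. The minimax expected total regret against an adaptive adversary is

$$\tilde\Theta\big(d\sqrt{H^3mK}+f\sqrt{dH^3K}\big).$$

**Remark 6.3 (Remaining gaps).** Against a static adversary, the rate is tight when $f\le\sqrt{dm}$ and within a factor $\sqrt H$ otherwise. For unequal $n_j$, the leading term of Theorem 5.2 is tight up to $\sqrt H$, logarithms and a constant factor in the budget. As in Zhou et al. (2021), the instances for (a) and (c) have exponentially many actions.

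## 7 Conclusion

We determined the minimax regret of Byzantine-robust online RL in linear MDPs and attained it in polynomial time with little communication. We also characterized scalar mean estimation from uneven batches. Three questions remain:

1. Can secret randomization improve the dependence on $H$ against a static adversary?
2. How far can the large lower-order term be reduced?
3. What are the corresponding limits for offline data from different behavior policies?

## A Proof of Theorem 3.2

**Upper bound.** Let $x_j^\circ$ be the mean of batch $j$ before corruption, and let $\iota=\sqrt{2\log(4m/\delta)}$. Note that $\sum_{j>\ell}(q_j^{(\ell)})^2/n_j\le\epsilon_\ell^2$. So, with probability at least $1-\delta$, for all $j$ and all $\ell\le2f$,

$$|x_j^\circ-\mu|\le w_j,\qquad\Big|\sum_{j>\ell}q_j^{(\ell)}x_j^\circ-\mu\Big|\le\iota\epsilon_\ell .$$

On this event $\mu\in[a,b]$, and one endpoint is at distance at least $(b-a)/2$ from $\mu$.

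Let $\ell$ be as in the algorithm. The interval of a good source $j\le\ell$ contains $\mu$ and is shorter than $(b-a)/2$, so it misses that endpoint. Hence at most $f$ of the first $\ell$ sources are good. It follows that $\ell\le2f$ and that at most $2f-\ell$ of the remaining sources are bad.

Clipping leaves good values unchanged. For $j>\ell$, the clipped value differs from $x_j^\circ$ by at most $b-a+2w_j\le6w_j$. Since $q_j^{(\ell)}w_j\le\iota\epsilon_\ell/(2f-\ell)$, the bad sources add at most $6\iota\epsilon_\ell$ to the error.

**Lower bound.** Fix $\ell$ and put $\Delta=c\epsilon_\ell/\sqrt{\log(2m)}$. We make the means $0$ and $\Delta$ hard to distinguish.

Under mean $0$, the first $\lceil\ell/2\rceil$ sources are bad and sample from $\mathcal N(\Delta,1)$. Under mean $\Delta$, the next $\lfloor\ell/2\rfloor$ sources are bad and sample from $\mathcal N(0,1)$. The first $\ell$ batches then have the same law in both cases.

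Call $j>\ell$ *medium* if the first entry defining $q_j^{(\ell)}$ attains the minimum, and *light* otherwise. The light sources satisfy $\sum\epsilon_\ell^2n_j\le1$. By Pinsker's inequality they contribute at most $1/10$ in total variation, for small $c$.

Under mean $\Delta$, make each medium source bad independently with probability $a_j=\min\{1,\epsilon_\ell\sqrt{n_j}/20\}$. These probabilities sum to at most $(2f-\ell)/20$. By Markov's inequality, the budget $f$ is exceeded with probability at most $1/10$. In that case no medium source is corrupted.

Let $P_0,P_\Delta$ be the two clean laws of batch $j$. A bad medium source samples from the law proportional to $[P_0-(1-a_j)P_\Delta]_+$. The resulting mixture has total variation distance

$$\int[(1-a_j)P_\Delta-P_0]_+$$

from $P_0$. This is zero if $a_j=1$. Otherwise it is at most $P_\Delta(\log(dP_\Delta/dP_0)>a_j)$. The log-likelihood ratio is $\mathcal N(t^2/2,t^2)$ with $t=20ca_j/\sqrt{\log(2m)}$, so this probability is at most $e^{-a_j^2/(8t^2)}\le1/(10m)$.

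The two experiments are therefore within $3/10$ in total variation. In one of them the error is at least $\Delta/2$ with probability at least $7/20$. Averaging over the random bad set gives a fixed set with the same property. ∎

## B Proof of Theorem 3.5

Let $\mathcal G$ be the set of reports that satisfy the hypotheses, and let $\mathcal B$ be the rest. Put $t=\|e\|$ and $R=\gamma^2+\gamma t$. For $j\in\mathcal G$, put $e_j=e'+\zeta_j$, so that $\|e_j-e\|\le0.02t+\gamma$.

**The reported variances.** Let $j\in\mathcal G$. If $t\le B$, then $\Sigma_j$ passes step 1 and $\|\Sigma_j-\Sigma_j^\circ\|\le3Bt$. If $t>B$, the difference after step 1 is at most $4B^2\le4Bt$. For $j\in\mathcal B$ it is at most $4B^2$. By (2) and (S3),

$$f\Big\|\sum_jq_j^2\xi_j\xi_j^\top-\widehat\Sigma\Big\|\le\gamma^2+4BtfU^2+4B^2f^2u^2=O(R). \tag{4}$$

**The good reports.** Fix a feasible $p$ and a unit vector $v$. Write $x_j=\langle v,\xi_j\rangle$ and $a_j=1-p_j\mathbf 1\{j\in\mathcal G\}$. Then $a_j\in[0,1]$ and $\sum_ja_j\le2f$. By (S2) and Cauchy–Schwarz,

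$$f\sum_ja_jq_j^2x_j^2\le2\gamma^2,\qquad\sum_ja_jq_j|x_j|\le2\gamma. \tag{5}$$

Expand $\langle v,g_j\rangle^2=x_j^2+2x_j\langle v,e'\rangle+2x_j\langle v,\zeta_j\rangle+\langle v,e_j\rangle^2$. Sum each of the four terms over $\mathcal G$ with weights $fp_jq_j^2$.

- The first sum is $fv^\top\widehat\Sigma v\pm O(R)$, by (4) and (5).
- The second is $\pm O(R)$, because $f|\sum_j(1-a_j)q_j^2x_j|\le2\gamma$ by (S1), (2) and (5).
- The third has absolute value at most $0.02ftU(\sum_jq_j^2x_j^2)^{1/2}$. By (S3), (S4) and (2), this is at most $ftU(BU+\gamma/\sqrt f)=O(R)$.
- The fourth lies in $[0,(1.02t+\gamma)^2/5]$, because $f\sum_jq_j^2\le1/5$.

Thus, for every feasible $p$ and every unit $v$,

$$-O(R)\le f\Big(\sum_{j\in\mathcal G}p_jq_j^2\langle v,g_j\rangle^2-v^\top\widehat\Sigma v\Big)\le\frac{(1.02t)^2}5+O(R). \tag{6}$$

**The bad reports.** The upper bound in (6) at $p=\mathbf 1_{\mathcal G}$ bounds the value of the program. Combining it with the lower bound at the chosen $p$ gives

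$$f\sum_{j\in\mathcal B}p_jq_j^2\langle v,g_j\rangle^2\le\frac{(1.02t)^2}5+O(R).$$

By Cauchy–Schwarz, $\|\sum_{\mathcal B}p_jq_jg_j\|\le0.46t+O(\sqrt R)$.

**Conclusion.** We have $\sum_{\mathcal G}p_jq_j\in[3/5,1]$. Also $\|\sum_{\mathcal G}p_jq_j\xi_j\|\le3\gamma$, by (S1) and (5). Hence $\|\sum_{\mathcal G}p_jq_jg_j-e\|\le0.42t+4\gamma$. Altogether,

$$\|\hat g-e\|\le0.88t+O(\gamma+\sqrt{\gamma t})\le0.9t+O(\gamma).\qquad∎$$

## C Proof of Theorem 5.2

We first show that the regression noise is stable. We then deduce the confidence bounds and sum them.

We use Freedman's inequality (1975) in the following form. Suppose a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $V$. Then, with probability at least $1-2e^{-x}$, it stays within $2\sqrt{Vx}+2bx$ of $0$ at all times.

For the analysis, let every corrupted agent continue to generate the episodes and statistics that a good agent would. The actual messages agree with these statistics for all but $f$ agents. Let $\mathcal F_{k-1}$ contain everything up to the start of round $k$, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_{k-1}]$. Given $\mathcal F_{k-1}$, the $N$ episodes of round $k$ are i.i.d.

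### C.1 A quadratic martingale inequality

The agents' data are dependent through the common policy, so inequalities for independent batches do not apply.

**Lemma C.1.** Attach a variable $X$ to each episode. Suppose that, given $\mathcal F_{k-1}$, the variables of round $k$ are i.i.d. with mean $0$ and variance $\nu_k$. Suppose also that $|X|\le b$ and $\sum_k\nu_k\le100$. Let

$$Y_j=n_j^{-1/2}\sum X,\qquad c_j=n_j^{-1}\sum X^2$$

be the running sums of agent $j$. If $x\ge1$ and $b\sqrt x\le1$, then with probability $1-O(me^{-x})$ the following hold after every round:

1. $|\sum_ju_jY_j|+f|\sum_jq_ju_jY_j|\lesssim U\sqrt x$;
2. $\sum_{j\in T}Y_j^2\lesssim x+f\log(2m)$ whenever $|T|\le f$;
3. $|\sum_ju_j^2(Y_j^2-c_j)|\lesssim uU\sqrt x+u^2x$;
4. $c_j\lesssim1$ for all $j$.

*Proof.* Reveal the $i$-th episode of agent $j$ in round $k$ at time $k-1+i/n_j$, breaking ties by agent index.

The martingales in item 1 have increments at most $Ub$ and variance at most $100U^2$, so item 1 follows from Freedman's inequality. The same inequality gives, at all times and for all $j$,

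$$|Y_j|\lesssim\sqrt x,\qquad c_j\le100+O(b\sqrt x+b^2x)\lesssim1. \tag{7}$$

Fix $a\in[0,1]^m$ and $y\ge1$. Let $Z=\sum_ja_jY_j^2$ and $Z_0=C_0(\|a\|_1+y)$. The process $M=Z-\sum_ja_jc_j$ is a martingale. Its increments are $2a_jY_jX/\sqrt{n_j}$, with $Y_j$ evaluated before the episode. Stop it when (7) fails or $Z>Z_0$. The stopped increments are $O(b\sqrt x)=O(1)$.

An episode of agent $j$ in round $k$ adds at most $4a_jY_j^2\nu_k/n_j$ to the conditional variance. Here $Y_j$ is constant on the preceding time interval, which has length $1/n_j$. The total conditional variance is therefore at most

$$4\int_0^{\text{stop}}\nu_{\lceil t\rceil}Z(t)\,dt\le400Z_0 .$$

So, with probability at least $1-2e^{-y}$, the stopped martingale is $O(\sqrt{Z_0y}+y)$ throughout.

If (7) also holds, then $Z\lesssim\|a\|_1+\sqrt{Z_0y}+y$ up to and including the stopping time. For large $C_0$ this keeps $Z$ below $Z_0$, so the process never stops. Hence $|M|\lesssim\sqrt{\|a\|_1y}+y$ at all times.

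For item 3, take $a_j=u_j^2/u^2$ and $y=x$. For item 2, take $a=\mathbf 1_T$ and $y=x+f\log(2m)$, and use a union bound over $T$. ∎

### C.2 The good event

Let $z=\phi/\sigma$ be the weighted feature of an episode at step $h$, and define

$$\Lambda_{h,k}=\lambda I+\sum_{t\le k}\mathbb E_t[zz^\top].$$

Call round $k$ *regular* if the matrices in use satisfy $A_h\preceq2\Lambda_{h,k-1}$ for all $h$. Since $\sigma_h\ge\omega_h/\kappa$, in a regular round

$$\|z\|_{\Lambda_{h,k-1}^{-1}}\le\sqrt2\,\kappa. \tag{8}$$

For a function $y(r,s')$, put $\eta=y-\mathbb E[y\mid s,a]$ and

$$\xi_j(y)=\frac1{n_j}\sum\nolimits^{j,h}\frac{z\eta}\sigma,\qquad\Sigma_j^\circ(y)=\frac1{n_j}\sum\nolimits^{j,h}\frac{zz^\top\eta^2}{\sigma^2}.$$

Below, "polynomial" means $e^{O(L)}$. Let $\mathcal V$ consist of the functions

$$s\mapsto\max_a\min\Big\{h_0,\ \min_{i\le J}\big[\langle\phi(s,a),w_i\rangle\pm\|M_i\phi(s,a)\|\big]_+\Big\},$$

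with $h_0\in\{0,\dots,H\}$, a common sign, and vectors $w_i$ and $d\times d$ matrices $M_i$ of polynomial norm. These functions are Lipschitz in at most $D$ real parameters. So $\mathcal V$ has sup-norm nets of inverse polynomial mesh and logarithmic size $O(DL)$. The constant in $\beta$ affects this size only through its logarithm, so it can be fixed afterwards.

Put $y^*=r+V^*_{h+1}$ and

$$\mathcal Y_h=\{D(V-V^*_{h+1}),\ (r+V)/H^2,\ V^2/H^2:\ V\in\mathcal V\}.$$

**Lemma C.2.** With probability at least $1-\delta$, the following hold for all $h$ and all $k\ge0$ such that rounds $1,\dots,k$ are regular. Write $\Lambda=\Lambda_{h,k}$.

(a) $\|\Lambda^{-1/2}(G_{j,h}-\Lambda)\Lambda^{-1/2}\|\le10^{-3}/\sqrt{n_j}$ for all $j$.

(b) Let $y=y_0+y'/D$, with $y_0\in\{0,y^*\}$ and $y'\in\mathcal Y_h$. Suppose that the weight functions of rounds $1,\dots,k$ satisfy $\mathrm{Var}(y_0\mid s,a)\le5\sigma_h^2$ and $\mathrm{Var}(y'\mid s,a)\le\sigma_h^2$ everywhere. Then, for every $A\succeq\Lambda/2$, the family

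$$\big(A^{-1/2}\xi_j(y),\ A^{-1/2}\Sigma_j^\circ(y)A^{-1/2}\big)_j$$

is $\gamma$-stable, for a fixed $\gamma$ with $2\rho\le\gamma=O(\rho\sqrt L)$.

*Proof.* Fix $h$, a vector $v$, and a function $y$ bounded by $O(DH)$. Put $X=\langle v,z\rangle\eta/\sigma$. Set $X=0$ from the first round $t$ in which one of the following happens:

- the round is not regular;
- $\|v\|^2_{\Lambda_{h,t}}>4$;
- $\mathrm{Var}(y\mid s,a)>25\sigma_h^2(s,a)$ for some $(s,a)$.

All three conditions are $\mathcal F_{t-1}$-measurable, and they ensure $\sum_t\nu_t\le100$. Before this round, (8) gives $|\langle v,z\rangle|\le3\kappa$, so $|X|\lesssim\kappa DH$. By the choice of $\kappa$, Lemma C.1 applies for every $x=O(DL)$ used below.

Take a net of inverse polynomial mesh for $\{\|v\|\le2/\sqrt\lambda\}$. For each $v$ in it, apply Lemma C.1

- to $y^*$, with $x_0=\Theta(dL)$;
- to $y'$ and $y^*+y'$ for all $y'$ in a net of $\mathcal Y_h$, with $x_1=\Theta(DL)$.

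A union bound makes all these conclusions hold with probability at least $1-\delta/2$.

Suppose that $\|v\|_\Lambda^2\le2$ and that $y_0,y'$ satisfy the hypotheses of (b). Then the nearest net points have not been stopped by round $k$. All the statistics are Lipschitz in $(v,y)$ with polynomial constants, and all the bounds are at least inverse polynomial. So the conclusions extend to $v$, $y_0$, $y'$ and $y_0+y'$.

It remains to pass to $y_0+y'/D$. The left side of item 1, and the square roots of the left sides of items 2 and 4, are seminorms in $y$. The sum in item 3 is a quadratic form $F(y)$, and

$$F(y_0+y'/D)=F(y_0)+\frac{F(y_0+y')-F(y_0)-F(y')}D+\frac{F(y')}{D^2}.$$

Since $x_1/D\lesssim x_0$, all four items hold for $y$ with $x=O(dL)$.

Now $q_j\langle v,\xi_j\rangle=u_jY_j$ and $v^\top\Sigma_j^\circ v=c_j$. By (2),

$$U\sqrt{dL}\le\rho\sqrt L,\qquad fu^2(d+f)L\le2\rho^2L,\qquad fuU\sqrt{dL}\le\rho^2L.$$

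Taking $v=A^{-1/2}v_0$ for unit vectors $v_0$ gives (S1)–(S4).

For (a), apply Freedman's inequality to the centered increments $\langle v,z\rangle^2/n_j$, stopped by the first two conditions above. They are bounded by $9\kappa^2/n_j$ and have total variance at most $36\kappa^2/n_j$. The deviation is $O(\kappa\sqrt{dL/n_j})$ uniformly over the net, with probability at least $1-\delta/2$. This proves (a) for small $c$. ∎

### C.3 Confidence bounds

**Lemma C.3.** On the event of Lemma C.2 there are at most $J$ synchronizations. In every round $k$ and for every $h$, we have $\Lambda_{h,k-1}/4\preceq A_h\preceq2\Lambda_{h,k-1}$, and the functions in use satisfy

$$\underline Q_h\le\mathbb B_h\underline V_{h+1}\le Q_h^*\le\mathbb B_h\overline V_{h+1}\le\overline Q_h, \tag{9}$$

$$\overline Q_h-\mathbb B_h\overline V_{h+1}\le\min\{H,2\beta\omega_h\},\qquad\mathbb B_h\underline V_{h+1}-\underline Q_h\le\min\{H,2\beta'\omega_h\}, \tag{10}$$

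$$|\langle\phi,\tilde w\rangle-P_h\overline V_{h+1}^2|\le\beta'\omega_h. \tag{11}$$

*Proof.* Assume the claims for rounds $1,\dots,k$, which are then regular. We prove them for round $k+1$.

**The matrices.** Suppose the server synchronizes. By Lemma C.2(a), every good report is eligible in step 1. Every eligible matrix is within a factor $1.003$ of a good report. So $A_h$ is within a factor $1.005$ of $\Lambda_{h,k}$.

Suppose it does not synchronize. Then some good agent has no pending request, so $G_{j,h}\preceq3A_h$ and $\Lambda_{h,k}\preceq4A_h$. The other claims carry over from round $k$.

Every synchronization after the first was requested by a good agent. So, since the previous one, some $\Lambda_h$ has at least doubled in some direction, and its determinant has at least doubled. Since $\prod_h\det(\Lambda_{h,k}/\lambda)\le(1+K/\lambda)^{dH}$, there have been at most $J$ synchronizations, including the current one.

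**The variance conditions.** Within a synchronization, we use backward induction on $h$. Thus the new functions satisfy $\underline V_{h+1}\le V^*_{h+1}\le\overline V_{h+1}$. They belong to $\mathcal V$, because all earlier regression outputs have polynomial norm by (12) below.

The two rescaled targets satisfy the hypotheses of Lemma C.2(b) with $y_0=0$, because $\mathrm{Var}(y')\le1\le\sigma_h^2$.

For the target $r+\overline V_{h+1}$, take $y_0=y^*$ and $y'=D(\overline V_{h+1}-V^*_{h+1})$. Mark the functions of an earlier round by a superscript $t$. By monotonicity of $\overline V$ and (9),

$$\mathrm{Var}(y')\le D^2H\,P_h(\overline V^t_{h+1}-V^*_{h+1})\le D^2H(\overline Q_h^t-\underline Q_h^t)\le(\sigma_h^t)^2.$$

Also $(P_hV^*_{h+1})^2\ge(Q_h^*)^2-2H\ge(\underline Q_h^t)^2-2H$. With (11), this gives

$$\mathrm{Var}(y^*)\le\tfrac12+2\mathrm{Var}(V^*_{h+1})\le\tfrac12+4H+2\big[P_h(\overline V^t_{h+1})^2-(\underline Q_h^t)^2\big]\le5(\sigma_h^t)^2 .$$

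So Lemma C.2(b) applies to all three targets.

**The regressions.** For each target, $\mathbb E[y\mid s,a]=\langle\phi,w^*\rangle$ with $\|w^*\|\le2H\sqrt d$. Write $A=A_h$ and $\Lambda=\Lambda_{h,k}$. A good agent reports

$$g_j=\xi_j(y)+G_{j,h}(w^*-w)-\lambda w^*.$$

We apply Theorem 3.5 to the whitened reports, with $e=A^{1/2}(w^*-w)$ and

$$e'=A^{-1/2}\Lambda A^{-1/2}e-\lambda A^{-1/2}w^*,\qquad\zeta_j=A^{-1/2}(G_{j,h}-\Lambda)A^{-1/2}e.$$

Its hypotheses hold for the following reasons.

- The matrix $A$ is within a factor $1.005$ of $\Lambda$, and $\|\lambda A^{-1/2}w^*\|\le\sqrt{8d/N}\le2\rho$. This gives the condition on $e'$.
- Lemma C.2(a) gives the condition on $\zeta_j$.
- By (8), each stored weighted residual differs from $\eta/\sigma$ by $|\langle z,w^*-w\rangle|\le2\kappa\|e\|$. The triangle inequality in $\ell_2$ and $G_{j,h}\preceq2A$ then give the condition on $\Sigma_j$.

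Each iteration replaces $e$ by $e-\hat g$, whose norm is at most $0.9\|e\|+O(\gamma)$. Initially $\|e\|/\gamma$ is at most polynomial. So the output satisfies

$$\|w-w^*\|_{A_h}\le\beta. \tag{12}$$

By Cauchy–Schwarz, the three fitted functions have errors at most $\beta\omega_h$, $\beta'\omega_h$ and $\beta'\omega_h$. The previous $\overline Q_h$ still dominates $\mathbb B_h\overline V_{h+1}$, because $\overline V_{h+1}$ can only have decreased. These facts give (9)–(11). ∎

### C.4 Summing the regret

Define

$$\Phi(b)=\sum_{k,h}\mathbb E_k\min\{H,b\omega_h\},\qquad W=\sum_{k,h}\mathbb E_k\bar\sigma_h^2,$$

where the functions of round $k$ are evaluated along an episode of that round. The policy $\pi_k$ is greedy, so

$$\overline V_1(s_1)-V_1^{\pi_k}(s_1)=\sum_h\mathbb E_k[\overline Q_h-\mathbb B_h\overline V_{h+1}].$$

By (9) and (10), every good agent has $\mathrm{Reg}_j\le\Phi(2\beta)$.

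**The bonuses.** By (8), $\mathbb E_k\|z\|^2_{\Lambda_{h,k-1}^{-1}}\le1$. This expectation is therefore at most $2\log(\det\Lambda_{h,k}/\det\Lambda_{h,k-1})$. Using $A_h\succeq\Lambda_{h,k-1}/4$ and telescoping, we get $\sum_{k,h}\mathbb E_k\|z\|_{A_h^{-1}}^2\lesssim dHL$.

At each pair $(s,a)$, either $\|z\|_{A_h^{-1}}=\kappa$ or $\omega_h=\bar\sigma_h\|z\|_{A_h^{-1}}$. By Cauchy–Schwarz,

$$\Phi(b)\lesssim dH^2L/\kappa^2+b\sqrt{dHLW}. \tag{13}$$

**The variances.** Put $\Gamma_h=\overline Q_h-\underline Q_h$. At the greedy action, $\overline V_h(s)-\underline V_h(s)\le\Gamma_h(s,a)$. So (10) gives

$$\mathbb E_k\Gamma_h\le2\mathbb E_k\min\{H,2\beta'\omega_h\}+\mathbb E_k\Gamma_{h+1},$$

and hence $\sum_{k,h}\mathbb E_k\Gamma_h\le2H\Phi(2\beta')$.

By (9) and $Q_h^*\ge P_hV^*_{h+1}$,

$$P_h\overline V_{h+1}^2-\underline Q_h^2\le\mathrm{Var}(V^*_{h+1})+2H(\overline Q_h-Q_h^*)+2H(Q_h^*-\underline Q_h).$$

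Together with (11), this yields

$$\bar\sigma_h^2\le H+\mathrm{Var}(V^*_{h+1})+H\min\{H,2\beta'\omega_h\}+3D^2H\Gamma_h .$$

Along any policy, $0\le P_hV^*_{h+1}\le V_h^*\le H$. Telescoping twice gives

$$\sum_h\mathbb E_k\mathrm{Var}(V^*_{h+1})\le\sum_h\mathbb E_k\big[(V_h^*)^2-(P_hV^*_{h+1})^2\big]\le2H\sum_h\mathbb E_k[V_h^*-P_hV^*_{h+1}]\le2H^2.$$

Therefore $W\le3H^2K+7D^2H^2\Phi(2\beta')$. Substituting (13) and solving for $W$,

$$W\lesssim H^2K+D^2dH^4L/\kappa^2+D^4dH^5L\beta'^2\le H^2K+\tilde O(d^{20}H^{15}).$$

Here we used $D=\tilde O(d^3H)$ and $\rho\le\sqrt d$. Finally, (13) with $b=2\beta$ gives

$$\mathrm{Reg}_j\lesssim\rho L\sqrt{dH^3K}+\tilde O(d^{11}H^8).$$

A synchronization uses $O(HL)$ messages of $O(d^2)$ numbers per agent and solves $O(HL)$ semidefinite programs. Evaluating a value function takes $O(Jd^2|\mathcal A|)$ operations. The resource bounds follow.

### C.5 The range $m/5<f\le\alpha m$

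Here all $n_j=1$. Set $q_j=1/m$ and $\rho=1+\sqrt{d/m}$. Then (2) holds up to constants, so Lemma C.2 still holds.

Replace Variance-Check by the filter of Zhu et al. (2022), which has the following guarantee. Its input is $m$ points and a number $s$ such that some subset of at least $(1-\alpha)m$ points has empirical covariance at most $s^2I$. For $\alpha<1/2$, it returns in polynomial time a point within $C_\alpha s$ of the mean of that subset.

Decrease the constant in $\kappa$ and the tolerance in step 1 of Algorithm 4, so that the hypotheses of Theorem 3.5 hold with $\varepsilon=\min\{0.01,1/(4C_\alpha+4)\}$ in place of $0.01$. By (S3) and (S4), $\|m^{-1}\sum_j\xi_j\xi_j^\top\|=O(\gamma^2)$.

Suppose $\|e\|\le t$. Then the good whitened gradients have mean within $2\varepsilon t+O(\gamma)$ of $e$, and their covariance is at most $s^2I$ with $s=2\varepsilon t+O(\gamma)$. So one iteration replaces the known bound $t$ by $t/2+O_\alpha(\gamma)$. This proves (12), with the constant in $\beta$ depending on $\alpha$. The rest of the proof uses only $m>2f$. ∎

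## D Proof of Theorem 6.1

Our bad agents run the protocol faithfully on fabricated observations. The server and the agents together then form one randomized rule that chooses policies from the transcript of real and fabricated observations. It suffices to prove lower bounds for all such rules, with the MDP drawn from a prior.

### D.1 Masking a stream of observations

Draw a parameter $\theta$ and generate binary outcomes one at a time. Given $\theta$ and the past, an outcome has a *true* mean $p$ and a *decoy* mean $\bar p\in[p_0,1-p_0]$. It may be assigned, as a function of $\theta$ and the past, to one of $I$ streams. Stream $i$ has at most $T_i$ outcomes, where $T_i\ge1/p_0$. We compare two experiments.

- In the *ideal* experiment, every outcome in a stream has mean $\bar p$.
- In the *real* experiment, stream $i$ is marked independently with probability $a_i$. Outcomes in unmarked streams have mean $p$. The adversary generates those in marked streams.

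Outcomes outside the streams follow the same rule in both experiments.

**Lemma D.1.** Suppose $x\ge1$ and $1\ge a_i\ge20x\Delta\sqrt{T_i/p_0}$ for all $i$. Then the adversary can make the total variation distance between the two laws of $(\theta,\text{transcript})$ at most

$$2Ie^{-x}+\mathbb P_{\rm ideal}(|p-\bar p|>\Delta\text{ at some outcome in a stream}).$$

*Proof.* Let $\ell_i$ be the running likelihood ratio of true to decoy probabilities in stream $i$. Before an outcome of that stream, raise an alarm if $|p-\bar p|>\Delta$ or $\ell_i>1+a_i/2$.

Without an alarm, the next ratio satisfies $\ell_i'(o)\le(1+a_i/2)(1+\Delta/p_0)\le1+a_i$ for both outcomes $o$. Let a marked stream emit $o$ with probability

$$\bar p(o)\,\frac{1-(1-a_i)\ell_i'(o)}{1-(1-a_i)\ell_i}.$$

These numbers are positive and sum to one.

Along a transcript, their product telescopes to $\bar P_i\,(1-(1-a_i)\ell_i)/a_i$, where $\bar P_i$ is the product of the decoy probabilities. For an unmarked stream the product is $\bar P_i\ell_i$. Averaging over the mark gives exactly $\bar P_i$. The marks are independent, so the two experiments have the same law up to the first alarm.

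In the ideal experiment, $\ell_i$ stopped at the alarm is a martingale. Its increments are at most $2\Delta/p_0$, and its total variance is at most $8T_i\Delta^2/p_0$. By Freedman's inequality, it exceeds $1+a_i/2$ with probability at most $2e^{-x}$. ∎

### D.2 Parts (a) and (c)

**The instance.** We use a version of the chain of Zhou et al. (2021). Let $d'=d-2$, $H'=\lfloor H/2\rfloor$ and $\mathcal A=\{\pm1/\sqrt{d'}\}^{d'}$. The initial state $s_0$ has reward $0$, and an absorbing state $s_+$ has reward $1$. At step $h\le H'$, action $a$ moves from $s_0$ to $s_+$ with probability

$$p=1/H+\langle a,\theta_h\rangle,\qquad\|\theta_h\|\le1/(2H).$$

Otherwise the state stays at $s_0$, as it does at all later steps.

This is a linear MDP. Take $\phi(s_0,a)=(1,a,0)/\sqrt2$ and $\phi(s_+,a)=(0,0,1)$. For $h\le H'$, take

$$\mu_h(s_+)=(\sqrt2/H,\sqrt2\theta_h,1),\qquad\mu_h(s_0)=(\sqrt2(1-1/H),-\sqrt2\theta_h,0).$$

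For later steps, take $(0,0,1)$ and $(\sqrt2,0,0)$. The norm conditions hold because $d\ge4$.

Every policy stays at $s_0$ throughout with probability at least $1/4$. Hence $V^*_{h+1}(s_+)-V^*_{h+1}(s_0)\ge H/8$ for $h\le H'$. Summing the expected gaps $V_h^*-Q_h^*$, a policy that plays $a_h$ at $s_0$ has

$$V_1^*-V_1^\pi\ge\frac H{32}\sum_{h\le H'}\Big(\frac{\|\theta_h\|_1}{\sqrt{d'}}-\langle a_h,\theta_h\rangle\Big). \tag{14}$$

Put $\varrho=\rho_{dH}$ and $\tau=c\varrho/(H\sqrt KL^{3/2})$. Draw all coordinates of all $\theta_h$ independently from $\mathcal N(0,\tau^2)$ conditioned on $[-\tau,\tau]$. Each has mean absolute value at least $\tau/3$. The bound on $\|\theta_h\|$ holds because $\varrho\le\sqrt{dH}$ and $K\ge d^2H$.

**Three kinds of agents.** Consider (1) at $(x,t)=(\varrho,dH)$. Call an agent *heavy* if the first entry of its minimum is strictly smallest, *medium* if the second entry attains the minimum, and *light* otherwise. Then

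- at most $5f$ agents are heavy;
- the medium agents satisfy $\varrho\sqrt{n_j}\le1$ and $\sum\varrho\sqrt{n_j}\le5f$;
- the total size $N_0$ of the light agents satisfies $\varrho^2N_0\le5dH$.

Agent $m$ is not heavy. Otherwise all agents would be heavy, and $\varrho$ would not be the smallest solution of (1). In particular, if all $n_j=1$, no agent is heavy.

**The ideal experiment.** Let $\bar\theta_h$ be the running mean of the density proportional to the prior times the likelihood of the light agents' outcomes. Light outcomes have their true mean. All others have the decoy mean $\bar p=1/H+\langle a,\bar\theta_h\rangle$. Given the past, decoy outcomes are independent of $\theta$, so this density is the posterior.

The posterior is a Gaussian density of variance $\tau^2$ times a log-concave function. Any such law has covariance $\Sigma\preceq\tau^2I$, and its centered projections on unit vectors are $\tau$-sub-Gaussian. These facts follow from the Brascamp–Lieb and logarithmic Sobolev inequalities (see Bobkov and Ledoux, 2000). They have two consequences.

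First, a union bound gives $|p-\bar p|\le\Delta:=C\tau\sqrt L$ at all outcomes, with probability at least $0.995$.

Second, a light outcome at step $h$ changes the martingale $\bar\theta_h$ by $\Sigma a/\bar p$ or by $-\Sigma a/(1-\bar p)$. The conditional mean square of this change is $\|\Sigma a\|^2/(\bar p(1-\bar p))\le4H\tau^4$. So at all times, for small $c$,

$$\mathbb E\|\bar\theta_h\|^2\le4HKN_0\tau^4\le20c^2d\tau^2\le d'\tau^2/144 .$$

Let $Z_j\in[0,2]$ be the average of the summand in (14) over $h\le H'$ and over agent $j$'s episodes, divided by $\tau\sqrt{d'}$. When an action is chosen, $\mathbb E\langle a_h,\theta_h\rangle=\mathbb E\langle a_h,\bar\theta_h\rangle$. Therefore $\mathbb E_{\rm ideal}Z_j\ge1/3-1/12=1/4$.

**The attack.** The adversary corrupts all heavy agents and gives them decoy outcomes. Each medium agent forms one stream, with

$$T_j=2n_jKH,\qquad p_0=1/(2H),\qquad a_j=\varrho\sqrt{n_j}/1000.$$

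For small $c$, Lemma D.1 applies with $x=\log(400m)$ and gives total variation at most $0.01$.

The marks are drawn at the start, so the adversary is static. By Markov's inequality, more than $f/2$ agents are marked with probability at most $0.01$. In that case the adversary discards the marks. It thus corrupts at most $6f$ agents, and at most $f$ when no agent is heavy.

For every agent $j$ that is not heavy,

$$\mathbb E[Z_j\mathbf 1\{j\text{ good}\}]\ge\tfrac14-2(0.01+0.01+0.001)\ge\tfrac15 .$$

By (14),

$$\mathbb E[\mathrm{Reg}_j\mathbf 1\{j\text{ good}\}]\gtrsim KH^2\tau\sqrt d\gtrsim L^{-3/2}\rho_{dH}H\sqrt{dK}.$$

This proves (c). If all $n_j=1$, summing over $j$ and using $m\rho_{dH}\gtrsim f+\sqrt{dHm}$ proves (a).

### D.3 Part (b)

**The instance.** We use a waiting state, as in Domingues et al. (2021). At each step $h\le H'$, an agent in $s_0$ either waits or pulls one of $d-3$ arms. After step $H'$, the state $s_0$ is absorbing. A pull leads to one of two absorbing states, $s_+$ or $s_-$. The reward is $1$ in $s_+$ at steps after $H'$, and $0$ otherwise. One-hot features of dimension $d$ make this a linear MDP.

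There are $M=(d-3)H'\ge2$ pairs of a step and an arm. One uniformly random *special* pair leads to $s_+$ with probability $1/2+\Delta$. The others do so with probability $1/2$. A policy that misses the special pair loses at least $\Delta H/2$.

**The attack.** Split each agent's pulls of the special pair into consecutive blocks of length $T=\lceil2K/M\rceil\le3K/M$. These blocks are the streams, and $\bar p=p_0=1/2$. Set

$$a_i=\frac f{20000\,m},\qquad x=\log(200mK),\qquad\Delta=\frac{a_i}{20x\sqrt{2T}}.$$

Lemma D.1 gives total variation at most $0.01$. The adversary draws a block's mark when the block starts. It corrupts the agent if the block is marked, and it abandons the attack if this would exceed the budget.

In the ideal experiment, the transcript is independent of the special pair. So the expected number of special pulls is at most $mK/M$, and the expected number of started blocks is at most $2m$. In the real experiment, more than $200m$ blocks therefore start with probability at most $0.02$. More than $f$ of the first $200m$ blocks are marked with probability at most $0.01$. So the attack is abandoned with probability at most $0.03$.

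In the ideal experiment, at least half of all episodes miss the special pair in expectation. Under the attack, this fraction is at least $1/2-0.04$. Bad agents account for at most $1/5$ of all episodes. Hence

$$\mathbb E\sum_{j\text{ good}}\mathrm{Reg}_j\ge\frac{mK}4\cdot\frac{\Delta H}2\gtrsim\frac{fH\sqrt{MK}}L\gtrsim\frac{f\sqrt{dH^3K}}L.\qquad∎$$
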